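# The Shortest Safe Stopping Distance of a Linear Vehicle Platoon under Random Packet Losses: Exact Growth Rate at Exponentially Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much road the leader of an $n$-vehicle platoon needs in order to stop, when packets are lost at random and the braking profile can be designed. We study the linear, unsaturated predecessor-following model with a constant time gap. Packets are lost independently with probability $p\in(0,1)$, and the last received value is held. We assume internal stability and two explicit conditions that hold for short communication periods. We optimize over all open-loop commands that are updated at the communication instants and respect fixed acceleration and speed limits. If the collision probability must not exceed $e^{-\beta n}$, where $\beta>0$, then the shortest stopping distance is $e^{\chi n+o(n)}$ with

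$$\chi=\inf_{q>0}\frac{\Lambda(q)+\beta}{\max\{q,\,2q-1\}}.$$

Here $\Lambda(q)$ is the growth rate per vehicle of the $q$th moment of the peak response to a step command. Rectangular and triangular deceleration profiles suffice to attain this rate. If the controller amplifies some frequency when it uses only its radar, then $\chi>0$ for every $p\in(0,1)$, however small.

**Keywords:** Vehicle Platoons, Packet Losses, Emergency Braking, String Stability, Large Deviations

## 1. Introduction

A platoon that brakes for an obstacle can fail in two ways. If the leader brakes gently, it may reach the obstacle. If it brakes hard while packets are being lost, two vehicles behind it may collide.

Chen and Cetinkaya [1] exhibited this conflict through simulations with certified error bounds. Their leader follows a two-parameter law in which the desired deceleration jumps at once to its largest value. Raising that value shortens both the stopping distance and the smallest gap. They also found that rare loss patterns cause collisions even when typical runs leave a wide margin.

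Is this conflict caused by the abruptness of the braking law, or does every law suffer from it? The answer is not obvious. A smooth profile reduces the error caused by each lost packet, because consecutive packets carry nearly equal values. But it also increases the number of packets whose loss causes an error.

We answer the question on the exponential scale, for the predecessor-following model of [1] with Bernoulli losses, under Assumption 1 below. The permitted collision probability is $\delta=e^{-\beta n}$ with $\beta>0$, so $\ln(1/\delta)$ is comparable to the number of vehicles.

First, we determine the exact growth rate of the shortest stopping distance over all admissible open-loop commands. The lower bound counts only collisions as failures. Large gaps and large follower accelerations are not penalized.

Second, we show that two elementary families of profiles attain this rate. We also find the rate of sudden braking, and show that shaping the command can at most halve it.

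Finally, suppose that the radar-only controller amplifies some frequency, as it does for the gains in [1]. We prove that the rate is then positive for every loss probability, and that the factor one half is approached as $\beta\to\infty$.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the main theorem, which is proved in Sections 5 and 6. Section 7 derives consequences, and Section 8 concludes. Two technical proofs are in the Appendix.

**Notation:** The imaginary unit is $\mathrm j$, and $\|f\|\triangleq\sup_{t\in\mathbb R}|f(t)|$. A stable transfer function also denotes convolution with its impulse response. For the communication period $T$, we write $I_k\triangleq[kT,(k+1)T)$ and $\nabla f(k)\triangleq f(kT)-f((k-1)T)$. A *staircase* is a function that is constant on each $I_k$, and $\mathbf 1$ is the unit step at time $0$. Positive constants $C,c$ may change from line to line. They may depend on the model and on fixed exponents such as $q$ and $\varepsilon$, but not on $n$, the command, or the loss pattern. Throughout, $n\ge4$.

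## 2. Relevant Work and Research Gap

### 2.1 Packet Losses and String Stability

The controller considered here is that of Dolk, Ploeg and Heemels [2]. Acciani et al. [3] designed controllers that make the averaged lossy dynamics string stable. Maass et al. [4] gave sufficient conditions for $\mathcal L_p$ string stability in expectation. Vegamoor et al. [5] bounded the peak spacing error by the leader's input in string-stable linear platoons, and treated losses through the mean dynamics. Somarakis, Ghaedsharaf and Motee [6] quantified collision risk under delay and additive noise. These works evaluate or design the followers' controller. They do not optimize the leader's maneuver.

### 2.2 Emergency Braking and Command Shaping

The closest work is [1], which compares stopping distance with minimum gap numerically for one braking law. Shaping a command so that it avoids a known resonance is classical [7]. Under random losses, however, the channel itself creates disturbances whenever the command changes. We know of no earlier bound that quantifies this obstruction for all braking profiles.

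### 2.3 Products of Random Operators

The link between moment growth and heavy tails for products of random matrices is due to Kesten [8]; see also [9]. We obtain a rate function by the standard subadditive method [10], using the local modification technique familiar from percolation theory. The balance between the number of trials and the rarity of a large outcome resembles that in Derrida's random energy model [11]. Our contribution is the solution of the braking problem, including the passage from amplification to an actual collision.

## 3. Vehicle Platoon Dynamics

### 3.1 Vehicles and wireless links

Vehicle $0$ is a virtual reference, and vehicle $1$ is the leader. The velocity, acceleration and desired acceleration of each vehicle satisfy $\dot v_i=a_i$ and $\tau\dot a_i=-a_i+u_i$. For $i\ge1$, the gap $d_i$ and the spacing error $e_i$ satisfy

$$\dot d_i=v_{i-1}-v_i,\qquad e_i=d_i-r-hv_i,\qquad h\dot u_i=-u_i+k_{\mathrm p}e_i+k_{\mathrm d}\dot e_i+\hat u_{i-1}.\tag{1}$$

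All parameters are positive. For $t\le0$, the platoon cruises at speed $\bar v>0$ with $e_i=a_i=u_i=0$.

The leader knows its command, so $\hat u_0=u_0$. For $i\ge1$, packet $k$ on link $i$ carries $u_i(kT)$ to vehicle $i+1$. The packets, indexed by $i\ge1$ and $k\in\mathbb Z$, are lost independently with probability $p\in(0,1)$. Let $S_if(t)$ be the value of $f$ at the last successful transmission time on link $i$ that is not later than $t$. Then $\hat u_i=S_iu_i$.

### 3.2 The platoon as a product of random operators

Define

$$P(s)\triangleq\tau s^3+s^2+k_{\mathrm d}s+k_{\mathrm p},\quad H(s)\triangleq\frac1{1+hs},\quad A(s)\triangleq H(s)\frac{k_{\mathrm p}+k_{\mathrm d}s}{P(s)},\quad B\triangleq H-A.$$

Eliminating variables in (1) gives $u_1=Hu_0$, $e_1=0$, and

$$u_{i+1}=J_iu_i,\qquad J_i\triangleq A+BS_i,\tag{2}$$

$$P\Big(\frac{\mathrm d}{\mathrm dt}\Big)e_{i+1}=u_i-S_iu_i,\qquad v_i=H^iv_0-\sum_{l=2}^iH^{i-l+1}\dot e_l.\tag{3}$$

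Thus $A$ describes the radar path and $B$ the wireless path.

**Assumption 1.**

1. $k_{\mathrm d}>\tau k_{\mathrm p}$, so that $P$ is Hurwitz.
2. $|A(\mathrm j\omega)|<1$ whenever $|\omega|\ge\pi/T$.
3. The step response of $B$ satisfies $b_T\triangleq(B\mathbf 1)(T)>0$.

Conditions 2 and 3 hold for all small $T$, because $A$ is strictly proper and $b_T\sim T/h$. Assumption 1 is in force from now on. For every loss pattern,

$$\|J_if\|\le C\|f\|.\tag{4}$$

The following lemma shows that large oscillations cannot remain hidden between samples. Its proof is in the Appendix.

**Lemma 1.** *Let $y_1=Ff$, where $F\in\{H,B\}$ and $f$ is a bounded staircase, and let $y_{i+1}=J_iy_i$. Put $\mu_0\triangleq\|f\|$ and $\mu_l\triangleq\sup_k|y_l(kT)|$ for $l\ge1$. For every loss pattern and all integers $k_1<k_2$,*

$$\|y_i\|+\Big|\int_{k_1T}^{k_2T}y_i\,\mathrm dt-T\sum_{k=k_1}^{k_2-1}y_i(kT)\Big|\le C\sum_{l=0}^i(1+i-l)\mu_l .$$

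## 4. Stopping Distances under Random Packet Losses

### 4.1 Braking commands

The leader receives no information from behind, so its command is fixed in advance. Fix limits $\gamma_{\max}>0$ and $v_{\max}\ge\bar v$. A command is *admissible* if it is a staircase, with value $w_k$ on $I_k$ and $w_k=0$ for $k<0$, such that $\|u_0\|\le\gamma_{\max}$ and $\|v_0\|\le v_{\max}$. It may accelerate as well as brake.

Its *stopping distance* is $\sup_{t\ge0}\int_0^tv_1$. The collision event is

$$\mathcal C_n\triangleq\Big\{\min_{2\le i\le n}\ \inf_{t\ge0}d_i(t)\le0\Big\}.$$

Let $D_n(\delta)$ be the infimum of the stopping distance over admissible commands with $\mathbb P[\mathcal C_n]\le\delta$.

A command is *sudden* if $w_0=-\gamma$ and $|w_k|\le\gamma$ for all $k$, for some $\gamma>0$. The braking law of [1], started at time $0$, is of this type. Let $D_n^{\mathrm s}(\delta)$ be the corresponding infimum over admissible sudden commands.

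For a positive integer $L$, the *rectangular* and *triangular* commands are

$$w_k=-\frac{\bar v}{TL}\quad(0\le k<L),\qquad\qquad w_k=-\frac{\bar v\min\{k,2L-k\}}{TL^2}\quad(0\le k\le2L),\tag{5}$$

with $w_k=0$ otherwise. Both take $v_0$ monotonically from $\bar v$ to $0$.

### 4.2 The exact growth rate

Let $U_n\triangleq\max_{1\le i\le n}\|u_i\|$ for the input $u_0=\mathbf 1$. This random variable is the peak amplification of a step command.

**Theorem 1.** *Suppose that Assumption 1 holds and $p\in(0,1)$. For every $q\ge0$, the limit*

$$\Lambda(q)=\lim_{n\to\infty}\frac1n\ln\mathbb E[U_n^q]\tag{6}$$

*exists and is finite. For every $\beta>0$,*

$$\lim_{n\to\infty}\frac1n\ln D_n(e^{-\beta n})=\chi(\beta)\triangleq\inf_{q>0}\frac{\Lambda(q)+\beta}{\max\{q,2q-1\}},\tag{7}$$

$$\lim_{n\to\infty}\frac1n\ln D^{\mathrm s}_n(e^{-\beta n})=\chi_{\mathrm s}(\beta)\triangleq\inf_{q>0}\frac{\Lambda(q)+\beta}{q}.\tag{8}$$

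*The limit (7) is unchanged if only the commands (5) are allowed. The limit (8) is unchanged if only rectangular commands are allowed.*

The two denominators come from the two commands. A rectangle has two jumps of order $L^{-1}$, so the sum of their $q$th powers is of order $L^{-q}$. A triangle has $2L$ jumps of order $L^{-2}$, which gives $L^{-(2q-1)}$.

## 5. Amplification of a Single Packet Loss

### 5.1 Changing one packet

A unit error in the value held on link $i$ during $I_k$ produces at vehicle $i+l$ the signal $g_l^{i,k}$, where

$$g_1^{i,k}\triangleq B1_{I_k},\qquad g_{l+1}^{i,k}\triangleq J_{i+l}\,g_l^{i,k}.$$

These signals vanish up to time $kT$. They depend only on links with index above $i$ and packets with index above $k$. After a time shift, they have the law of the sequence $g_l\triangleq g_l^{0,0}$. Put

$$X_n^K\triangleq\max\Big\{1,\ \max_{l\le n,\ k\le K}|\nabla g_l(k)|\Big\},\qquad X_n\triangleq\sup_KX_n^K.$$

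By (4), $1\le X_n\le C^n$. Let $c_p\triangleq p(1-p)^3$.

**Lemma 2.** *Let $y_1$ be deterministic, bounded and continuous, and let $y_{m+1}=J_my_m$. Condition on all packets except packets $k-1,k,k+1$ on link $i$. For any $l\ge1$ and $k'$, with conditional probability at least $c_p$,*

$$|\nabla y_{i+l}(k')|\ge\tfrac12|\nabla y_i(k)|\,|\nabla g_l^{i,k}(k')|.$$

*Proof.* Let packets $k-1$ and $k+1$ arrive, and compare the two outcomes for packet $k$. Each of these two patterns has probability at least $c_p$. The two versions of $S_iy_i$ differ by $\nabla y_i(k)1_{I_k}$. Hence the two versions of $y_{i+l}$ differ by $\nabla y_i(k)g_l^{i,k}$, and at least one satisfies the inequality. ∎

It follows that, for $a,b>0$,

$$\mathbb P\big[X_{n+m}^{K+K'}\ge ab/2\big]\ge c_p\,\mathbb P[X_n^K\ge a]\;\mathbb P[X_m^{K'}\ge b].\tag{9}$$

If $a\le1$ or $b\le1$, this holds by monotonicity. Otherwise, take the lexicographically first $(i,k)$ with $i\le n$, $k\le K$ and $|\nabla g_i(k)|\ge a$. The event that a given pair is first depends only on links below $i$. It is therefore independent of $g^{i,k}$ and of link $i$, and Lemma 2 applies.

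### 5.2 The rate function

Call $(y,x)\in\mathbb R^2$ *attainable* if, for every $\varepsilon>0$, there is an integer $R$ such that

$$\mathbb P\big[X_n^{Rn}\ge e^{n(y-\varepsilon)}\big]\ge e^{-n(x+\varepsilon)}\quad\text{for all large }n.\tag{10}$$

Let $\mathcal K$ be the set of attainable pairs, and define

$$\Lambda(q)\triangleq\sup_{(y,x)\in\mathcal K}(qy-x)\quad(q\ge0),\qquad \mathcal I(y)\triangleq\sup_{q\ge0}\big(qy-\Lambda(q)\big).$$

Section 6.1 shows that this $\Lambda$ is the limit (6).

**Lemma 3.** *The function $\Lambda$ is finite, convex and nonnegative, and $\Lambda(0)=\mathcal I(0)=0$. Moreover:*

1. *If $y>0$ and $c_p\mathbb P[X_m>2e^{my}]\ge e^{-mx}$ for some $m$, then $(y,x)\in\mathcal K$.*
2. *$(y,x)\in\mathcal K$ if and only if $x\ge\mathcal I(y)$.*
3. *For $q>0$, $\ e^{n\Lambda(q)-o(n)}\le\mathbb E[X_n^q]\le Cn\,e^{n\Lambda(q)}$.*

*Proof.* The set $\mathcal K$ is closed and contains $(0,0)$. It is preserved when $y$ decreases or $x$ increases. On $\mathcal K$ we have $x\ge0$, and $y$ is bounded above because $X_n\le C^n$. Splitting $n$ in a fixed proportion and applying (9) shows that $\mathcal K$ is convex. These facts give the stated properties of $\Lambda$. They also show that $\mathcal K$ is the epigraph of a closed, convex, nondecreasing function, so part 2 follows from the Fenchel–Moreau theorem.

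For part 1, iterating (9) gives

$$\mathbb P\big[X_{Nm}^{NK}\ge2e^{Nmy}\big]\ge\big(c_p\,\mathbb P[X_m^K\ge2e^{my}]\big)^N.$$

Take $K$ large and $N=\lfloor n/m\rfloor$.

The lower bound in part 3 follows from (10). By part 1 and the definition of $\Lambda$,

$$c_p\,\mathbb P[X_n>a]\le(2/a)^qe^{n\Lambda(q)},\qquad a>2.$$

Integrating against $qa^{q-1}\mathrm da$ over $2<a\le C^n$ gives the upper bound. ∎

## 6. Guaranteed Bounds on the Collision Probability

### 6.1 An upper bound

Let $\|f\|_*\triangleq\sup_t(1+|t|/T)^2|f(t)|$. The next lemma, proved in the Appendix, says that a step command is amplified no faster than a single faulty packet.

**Lemma 4.** *For $u_0=\mathbf 1$, let $Y_n\triangleq\max_{1\le i\le n}\|u_i-S_iu_i\|_*$. Then $\mathbb E[Y_n^q]\le n^Ce^{n\Lambda(q)}$ for every $q>0$.*

This proves (6). Indeed, $u_{i+1}=Hu_i-B(u_i-S_iu_i)$ and $\|Hf\|\le\|f\|$, so $1\le U_n\le1+CnY_n$. Conversely, $\nabla u_1(1)=1-e^{-T/h}>0$, so Lemma 2 gives $\mathbb E[U_{n+1}^q]\ge c\,\mathbb E[X_n^q]$. Lemma 3 completes the identification.

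**Proposition 1.** *For every $q>0$ and every admissible command with $v_0\ge-r/(2h)$,*

$$\mathbb P[\mathcal C_n]\le n^Ce^{n\Lambda(q)}\sum_k|w_k-w_{k-1}|^q.$$

*Proof.* The impulse response of $H$ is a probability density. Hence (3) gives

$$d_i(t)\ge r/2-Cn\max_{1\le l\le n}\|u_l-S_lu_l\|.$$

Write the command as a sum of steps. By linearity and stationarity, there are variables $Y_n^{(k)}$, each with the law of $Y_n$, such that

$$|(u_l-S_lu_l)(t)|\le\sum_k\frac{|w_k-w_{k-1}|\,Y_n^{(k)}}{(1+|t/T-k|)^2}\le C\sup_k|w_k-w_{k-1}|\,Y_n^{(k)}.$$

A collision forces the last supremum to exceed $c/n$. A union bound, Markov's inequality and Lemma 4 give the result. ∎

### 6.2 From amplification to collision

A large disturbance might only enlarge the gaps. We show that prescribing a bounded number of further packets turns it into a collision.

**Lemma 5.** *For every $\varepsilon>0$, there are $M_0,c>0$ such that every admissible command satisfies*

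$$\mathbb P[\mathcal C_n]\ge c\,\mathbb P\Big[\max_{1\le i\le n-2}\ \sup_k|u_i(kT)|>M_0e^{\varepsilon n}\Big].$$

*Proof.* Choose $\theta\in(0,1/6)$ with $(1-6\theta)b_T\ge7\theta$, and set

$$M_0\triangleq\max\{\gamma_{\max},\,v_{\max},\,2k_{\mathrm p}(r+hv_{\max})/\theta\}.$$

On the event in the statement, there is a first $i\le n-2$ with $\sup_k|u_i(kT)|>M\triangleq M_0e^{\varepsilon i}$. We have $i\ge2$, since $\|u_1\|\le\gamma_{\max}$. Whether a given index $i$ is first depends only on the links below $i$. We condition on those links.

*Bounds for every continuation.* Lemma 1 gives $\|u_l\|\le CM_0e^{\varepsilon l}$ for $l<i$. By (4), this extends to $l\le i+2$, whatever happens on links $i$ and $i+1$. The same bound holds for $a_l$ and, by (3), for $e_l,\dot e_l,\ddot e_l$. Summing a geometric series in (3), we obtain for $l\le i+2$ and every interval $Q$

$$\|v_l\|\le CM,\qquad\int_Qv_l\le v_{\max}|Q|+CM.$$

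Since $u_l$ is the derivative of $v_l+\tau a_l$, we have $|\int_Qu_l|\le CM$. Lemma 1 then gives

$$\Big|\sum_{k=k_1}^{k_2}u_l(kT)\Big|\le CM\qquad\text{for all }k_1\le k_2.\tag{11}$$

*Holding a large positive value causes a collision.* Suppose that $u_l(kT)\ge\theta M$ for some $l\in\{i,i+1\}$. Let packet $k$ on link $l$ arrive, and let the next $L$ packets be lost. Integrating the first equation of (3) over $Q=[kT,(k+L)T]$ gives

$$k_{\mathrm p}\int_Qe_{l+1}\le-\theta MLT+CM.$$

Consequently,

$$\int_Qd_{l+1}\le\Big(r+hv_{\max}-\frac{\theta M}{k_{\mathrm p}}\Big)LT+CM\le\Big(C-\frac{\theta LT}{2k_{\mathrm p}}\Big)M.$$

For a large constant $L$, this is negative, so a collision occurs.

*A large positive value can be produced.* Put $x_k\triangleq u_i(kT)$. If some $x_k\ge\theta M$, the preceding step applies. Otherwise, there is a first $k_0$ with $x_{k_0}<-M$. Condition also on the packets before $k_0$ on link $i$.

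Consider the pattern in which packet $k_0$ arrives and the next $L'$ packets are lost. Let $x'_k$, for $k\le k_0+L'+1$, be the resulting samples of $u_{i+1}$. If one of them is at least $\theta M$, we use this pattern.

If none is, then (11) and the identity $|x|=2\max\{x,0\}-x$ give

$$\sum_{k=k_0+1}^{k_0+L'}\big(|x_k|+|x'_{k+1}|\big)\le4\theta ML'+CM.$$

For a large constant $L'$, some $k$ in this range satisfies $|x_k|+|x'_{k+1}|\le6\theta M$. Change the pattern so that this packet $k$ arrives. The held value on $I_k$ changes from $x_{k_0}$ to $x_k$, and hence

$$u_{i+1}((k+1)T)=x'_{k+1}+b_T(x_k-x_{k_0})\ge-6\theta M+b_T(1-6\theta)M\ge\theta M.$$

In every case, prescribing at most $L+L'+2$ packets that have not been conditioned on forces a collision. We may therefore take $c=\min\{p,1-p\}^{L+L'+2}$. ∎

A safe command can thus contain only a limited number of changes of each size.

**Proposition 2.** *Let $\beta>0$, $0<\varepsilon<y$ and $\mathcal I(y)<\infty$. For all large $n$, every admissible command with $\mathbb P[\mathcal C_n]\le e^{-\beta n}$ satisfies*

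$$\#\big\{k:|\nabla u_1(k)|\ge e^{-n(y-3\varepsilon)}\big\}\le e^{n(\mathcal I(y)-\beta+2\varepsilon)}.$$

*Proof.* Denote the set on the left by $\mathcal N$. It is deterministic, since $u_1=Hu_0$. Let $E_k$ be the event that

$$|\nabla g_l^{1,k}(k')|\ge e^{n(y-\varepsilon)}\quad\text{for some }l\le n-3,\ \ k<k'\le k+Rn.$$

By Lemma 3, we can choose $R$ so that $\mathbb P[E_k]\ge\pi_n\triangleq e^{-n(\mathcal I(y)+\varepsilon)}$ for large $n$.

The event $E_k$ does not involve link 1, and it involves only packets with indices in $(k,k+Rn]$. Events whose indices lie in one residue class modulo $Rn$ are therefore independent. This gives

$$\mathbb P\Big[\bigcup_{k\in\mathcal N}E_k\Big]\ge\frac12\min\Big\{1,\frac{\pi_n\#\mathcal N}{Rn}\Big\}.$$

On this union, apply Lemma 2 on link 1 at the first $k\in\mathcal N$ for which $E_k$ occurs. With conditional probability at least $c_p$, some sample of some $u_i$ with $i\le n-2$ has modulus at least $e^{2\varepsilon n}/4$. For large $n$, this exceeds $M_0e^{\varepsilon n}$. Lemma 5 now gives

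$$e^{-\beta n}\ge c\min\{1,\pi_n\#\mathcal N/(Rn)\}.$$

Since $\beta>0$, the minimum equals its second argument for large $n$. The claim follows. ∎

### 6.3 Proof of Theorem 1

The limit (6) was established in Section 6.1.

*Upper bounds.* For large $L$, both commands (5) are admissible and have stopping distance at most $\bar v(2LT+\tau+h)$. By Proposition 1, their collision probabilities are at most

$$n^Ce^{n\Lambda(q)}L^{-q}\qquad\text{and}\qquad n^Ce^{n\Lambda(q)}L^{-(2q-1)},$$

respectively. Take $L=\lceil e^{nx}\rceil$. The first bound is eventually below $e^{-\beta n}$ if $x>(\Lambda(q)+\beta)/q$. The same is true of the second if $q>1/2$ and $x>(\Lambda(q)+\beta)/(2q-1)$. Optimizing over $q$ gives the upper bounds in (7) and (8).

*Lower bound in (7).* Every stopping distance is at least $\bar v^2/(2\gamma_{\max})$, so we may assume $\chi>0$. By definition, $\Lambda(q)+\beta\ge\chi\max\{q,2q-1\}$. For $y\in[\chi,2\chi]$, the function $qy-\chi\max\{q,2q-1\}$ is largest at $q=1$. Therefore,

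$$\mathcal I(y)\le\beta+y-\chi,\qquad\chi\le y\le2\chi.\tag{12}$$

Fix an integer $m\ge8$ and put $\varepsilon=\chi/m$. Let $n$ be large, and consider any admissible command with $\mathbb P[\mathcal C_n]\le e^{-\beta n}$.

By convexity, $\mathcal I(\chi-\varepsilon)\le(1-1/m)\beta<\beta$. Apply Proposition 2 at $y=\chi-\varepsilon$ with a sufficiently small tolerance. Its right-hand side is then less than one, so

$$|\nabla u_1(k)|<e^{-n(\chi-3\varepsilon)}\qquad\text{for all }k.\tag{13}$$

Next apply Proposition 2, with tolerance $\varepsilon$, at $y=\chi+\varepsilon,\chi+2\varepsilon,\dots,2\chi$. By (12), at most $e^{n(y-\chi+2\varepsilon)}$ increments have modulus in $[e^{-n(y-3\varepsilon)},e^{-n(y-4\varepsilon)})$. Their moduli sum to at most $e^{-n(\chi-6\varepsilon)}$. By (13), every increment outside these $m$ ranges has modulus below $e^{-n(2\chi-3\varepsilon)}$. Hence

$$|u_1(kT)|\le m\,e^{-n(\chi-6\varepsilon)}+k\,e^{-n(2\chi-3\varepsilon)},\qquad k\ge0.$$

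The function $u_1$ is monotone on each $I_k$. Up to time $t_n\triangleq e^{n(\chi-7\varepsilon)}$, both $|u_1|$ and $|a_1|$ are therefore at most $Ce^{-n(\chi-6\varepsilon)}$. The leader's speed changes by at most $Ce^{-\varepsilon n}$ during this time, so it travels at least $\bar vt_n/2$. Letting $m\to\infty$ proves (7).

*Lower bound in (8).* We may assume $\chi_{\mathrm s}>0$. The definition of $\chi_{\mathrm s}$ gives $\mathcal I(\chi_{\mathrm s})\le\beta$, so (13) holds with $\chi_{\mathrm s}$ in place of $\chi$. A sudden command has $|\nabla u_1(1)|=\gamma(1-e^{-T/h})$, and thus $\gamma\le Ce^{-n(\chi_{\mathrm s}-3\varepsilon)}$. Since $|a_1|\le\gamma$, its stopping distance is at least $\bar v^2/(2\gamma)$. This proves (8). ∎

**Remark 1.** The time-discretized law of [1] also attains the rate (8), if its parameter $\eta\le1/(4\tau)$ is fixed and $\gamma$ is optimized. By Proposition 1 of [1], that command returns from $-\gamma$ to zero exponentially fast, so $\sum_k|w_k-w_{k-1}|^q\le C\gamma^q$. It keeps $v_0\ge-\gamma T$ and has stopping distance $O(1/\gamma)$. Our Proposition 1 then applies as it does to the rectangle.

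## 7. Consequences for Safety and Braking

### 7.1 Effects of the loss probability and the permitted risk

Since $q\le\max\{q,2q-1\}\le2q$, we always have

$$\chi_{\mathrm s}/2\le\chi\le\chi_{\mathrm s}.\tag{14}$$

Up to a factor $e^{o(n)}$, shaping can therefore at best replace the stopping distance of sudden braking by its square root.

With ideal communication, $\hat u_i=u_i$, all spacing errors vanish and the stopping distance is bounded in $n$. The next result shows how sampling with random losses changes this.

**Theorem 2.** *Suppose that Assumption 1 holds and $\rho\triangleq\sup_\omega|A(\mathrm j\omega)|>1$. The latter is true whenever $k_{\mathrm p}h^2<2$. Then:*

1. *$\chi(\beta)>0$ for all $p\in(0,1)$ and $\beta>0$.*
2. *For fixed $\beta>0$, $\ \liminf_{p\to1}\chi(\beta)\ge\frac12\ln\rho$.*
3. *For fixed $p$, $\ \chi(\beta)/\chi_{\mathrm s}(\beta)\to1/2$ as $\beta\to\infty$.*
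4. *For fixed $p$, the critical moment $\kappa\triangleq\sup\{q\ge0:\Lambda(q)=0\}$ is finite, and $\chi(\beta)/\beta\to1/\max\{\kappa,2\kappa-1\}$ as $\beta\to0$. The limit is infinite if $\kappa=0$.*

*Proof.* The sufficient condition follows from

$$|A(\mathrm j\omega)|^2=1+(2/k_{\mathrm p}-h^2)\omega^2+O(\omega^4).$$

Choose $\omega_0\in(0,\pi/T)$ with $|A(\mathrm j\omega_0)|=\rho$, and let $\bar g\triangleq A^{m-1}B1_{I_0}$. By Poisson summation, $T\sum_k\bar g(kT)e^{-\mathrm j\omega_0kT}$ is the sum of the Fourier transform of $\bar g$ over the frequencies $\omega_0+2\pi l/T$, $l\in\mathbb Z$. The term $l=0$ has modulus $c\rho^m$. The other terms sum to $O(1)$ by condition 2 of Assumption 1. Hence $\sum_k|\nabla\bar g(k)|\ge c\rho^m$ for large $m$.

Since $|\bar g(t)|\le C^me^{-ct}$, the terms with $k>Rm$ contribute at most one, for a suitable integer $R$. None of these constants depends on $p$.

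If packets $1,\dots,Rm$ are lost on links $1,\dots,m-1$, then $g_m=\bar g$ up to time $RmT$. Thus $X_m>c\rho^m/m$ with probability at least $p^{Rm^2}$. By Lemma 3, for large $m$ the set $\mathcal K$ contains a pair

$$y_m=\ln\rho-O\Big(\frac{\ln m}m\Big)>0,\qquad x_m=Rm\ln\frac1p+\frac1m\ln\frac1{c_p}.$$

Consequently, $\Lambda(q)\ge\lambda(qy_m-x_m)$ for all $\lambda\in[0,1]$. This gives $\kappa<\infty$ and

$$\chi_{\mathrm s}(\beta)\ge y_m\min\{1,\beta/x_m\}.$$

Part 1 follows from (14). For part 2, take $m=\lceil(1-p)^{-1/2}\rceil$, so that $y_m\to\ln\rho$ and $x_m\to0$.

By convexity, $\Lambda(q)/q$ increases to a limit $\Lambda_\infty\in(0,\infty)$. Letting $q\to\infty$ in (7) gives $\chi\le\Lambda_\infty/2$. For every $q_0>0$, we also have $\chi_{\mathrm s}\ge\min\{\beta,\Lambda(q_0)\}/q_0$, so $\liminf_{\beta\to\infty}\chi_{\mathrm s}\ge\Lambda_\infty$. Together with (14), this proves part 3.

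For part 4, the choice $q=\kappa$ gives the upper bound when $\kappa>0$. Now fix $q_0>\kappa$. For $q\le q_0$, the ratio in (7) is at least $\beta/\max\{q_0,2q_0-1\}$. For $q\ge q_0$, it is at least the positive constant $\Lambda(q_0)/(2q_0)$. Let $\beta\to0$, and then $q_0\downarrow\kappa$. ∎

Part 1 holds even when $\Lambda(2)=0$. Bounded second moments along the platoon therefore do not prevent the stopping distance from growing as a power of $1/\delta$ when $\delta=e^{-\beta n}$. Part 4 identifies this power in the limit of small $\beta$.

### 7.2 The highway scenario

The random-loss histograms in [1] use $\tau=1.5$, $h=0.6$, $T=0.1$, $k_{\mathrm d}=1$ and $k_{\mathrm p}\in\{0.2,0.25\}$. Condition 1 of Assumption 1 holds. Condition 2 holds because, for $\omega\ge10\pi$,

$$|A(\mathrm j\omega)|\le\frac{k_{\mathrm p}+k_{\mathrm d}\omega}{\omega(\tau\omega^2-k_{\mathrm d})}<1.$$

The impulse response of $H/P$ is $1/(h\tau)$ times a convolution of four decaying exponentials. Its modulus is thus at most $t^3/(6h\tau)$, which gives

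$$b_T\ge1-e^{-T/h}-\frac{k_{\mathrm d}T^3/6+k_{\mathrm p}T^4/24}{h\tau}>0.15.$$

Finally, $k_{\mathrm p}h^2\le0.09$. Both theorems therefore apply to these platoons when they start from equilibrium.

For $k_{\mathrm p}=0.2$, direct evaluation gives $|A(0.7\mathrm j)|^2>3.8$. Hence, for any $\beta>0$ and all $p$ sufficiently close to one, $D_n(e^{-\beta n})\ge1.39^n$ for large $n$.

## 8. Conclusion

For the linear platoon under Assumption 1, we found the exact growth rate of the shortest stopping distance at collision risk $e^{-\beta n}$. When the radar path amplifies some frequency, the conflict observed in [1] affects every admissible braking profile. Shaping can at most halve the rate, and rectangular and triangular commands achieve the best possible rate.

The results have three limitations. They are asymptotic and do not give a stopping distance for a particular short platoon. For a risk that stays fixed as $n$ grows, our upper bound holds with $\beta=0$, but we have not proved a matching lower bound. Finally, we have no closed form for $\Lambda$, and we have not determined which parameters, if any, give $\chi=\chi_{\mathrm s}>0$.

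## Appendix

By Assumption 1, we can fix a smooth even function $\phi:\mathbb R\to[0,1]$ with compact support in $(-\pi/T,\pi/T)$, equal to one wherever $|A(\mathrm j\omega)|\ge1$. In particular, $\phi(0)=1$. Below, transfer functions are evaluated at $\mathrm j\omega$ when they are used as Fourier multipliers.

*Proof of Lemma 1.* We have

$$y_i=A^{i-1}Ff+\sum_{l=1}^{i-1}A^{i-1-l}B\,S_ly_l,$$

where $S_ly_l$ is a staircase bounded by $\mu_l$. Split $y_i=y^{\mathrm{lo}}+y^{\mathrm{hi}}$ using the multipliers $\phi$ and $1-\phi$.

On the support of $1-\phi$, we have $|A|\le1$. For $F\in\{H,B\}$, the multiplier $(1-\phi)A^mF$ and its derivative thus have $L^2$ norms at most $C(1+m)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its kernel has $L^1$ norm at most $C(1+m)$.

For any staircase $\tilde f$ and any shift $s$, a telescoping sum gives

$$\Big|\int_{k_1T}^{k_2T}\tilde f(t-s)\,\mathrm dt-T\sum_{k=k_1}^{k_2-1}\tilde f(kT-s)\Big|\le2T\|\tilde f\|.$$

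Integrating against the kernels proves the asserted bound for $y^{\mathrm{hi}}$.

The bounded function $y^{\mathrm{lo}}$ has spectrum in the support of $\phi$. The oversampled form of the sampling theorem gives

$$y^{\mathrm{lo}}(t)=\sum_ky^{\mathrm{lo}}(kT)\,\psi(t/T-k),$$

where $\psi$ is a fixed Schwartz function with integral one. Both terms in the assertion are therefore bounded, for $y^{\mathrm{lo}}$, by $C\sup_k|y^{\mathrm{lo}}(kT)|\le C(\mu_i+\|y^{\mathrm{hi}}\|)$. ∎

*Proof of Lemma 4.*

*Step 1: the response to one packet is localized.* Let $W_n\triangleq\max_{l\le n}(\|g_l\|_*+\|S_lg_l\|_*)$. We claim that

$$\mathbb E[W_n^q]\le n^Ce^{n\Lambda(q)}.\tag{15}$$

Choose $\sigma>0$ so small that $pe^\sigma<1$ and the impulse responses of $A$ and $B$ are $O(e^{-2\sigma t/T})$. Put

$$N(f)\triangleq\sum_ke^{\sigma k}\,\mathbb E\sup_{I_k}|f|.$$

The filters $A$ and $B$ multiply $N$ by at most a constant. The age of the value held on link $l$ is geometric and independent of $g_l$, so $N(S_lg_l)\le CN(g_l)$. Hence $N(g_l)+N(S_lg_l)\le C^l$.

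Define $W_n'$ in the same way as $W_n$, but with the suprema restricted to $t\ge n^2T$. Using also $\|g_l\|\le C^l$, we obtain for $q\ge1$

$$\mathbb E[(W_n')^q]\le C^n\sum_{k\ge n^2}(2+k)^{2q}e^{-\sigma k}\le C.$$

Jensen's inequality extends the last bound to $q<1$.

Every sample of $g_l$ with $l\le n$ is bounded by $n^2X_n+W_n'$. Lemma 1 therefore gives $W_n\le n^C(X_n+W_n')$, and (15) follows from Lemma 3.

*Step 2: a comparison trajectory.* We construct deterministic staircases $f_l$ and signals $z_l$ with $z_1=H\mathbf 1$ and $z_{l+1}=Az_l+Bf_l$ such that, for every $m$,

$$|z_l(t)-\mathbf 1(t)|+|f_l(t)-\mathbf 1(t)|\le n^{C_m}(1+|t|)^{-m},\qquad l\le n.\tag{16}$$

These signals are used only for comparison and need not be causal.

Put $G\triangleq A+\phi B=\phi H+(1-\phi)A$, so that $|G|\le1$. Let $\Phi_l$ be the $2\pi/T$-periodic extension of $\phi\,G^{l-1}H$, and write

$$\Phi_l(\omega)=\sum_k\alpha_{l,k}e^{-\mathrm j\omega kT},\qquad f_l(t)\triangleq\sum_k\alpha_{l,k}\mathbf 1(t-kT).$$

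The coefficients are real and sum to $\Phi_l(0)=1$. The $m$th derivative of $\Phi_l$ is $O(n^m)$, which proves (16) for $f_l$.

The Fourier transform $Z_l$ of $\dot z_l$ is smooth and satisfies $Z_1=H$ and $Z_{l+1}=AZ_l+B\Phi_l$. For $|\omega|\le\pi/T$, induction gives $Z_l=G^{l-1}H$. For $|\omega|\ge\pi/T$, we have $|A|\le1$ and

$$Z_l=A^{l-1}H+\sum_{i=1}^{l-1}A^{l-1-i}B\Phi_i.$$

The $m$th derivative of $Z_l$ is thus bounded everywhere by $n^{C_m}/(1+|\omega|)$. By Plancherel's theorem, $\|t^m\dot z_l\|_{L^2}\le n^{C_m}$ for every $m$. Since $z_l(-\infty)=0$ and $\int\dot z_l=Z_l(0)=1$, the Cauchy–Schwarz inequality gives (16) for $z_l$.

*Step 3: expansion in single packets.* For $u_0=\mathbf 1$, we have $u_1=z_1$ and

$$u_{l+1}-z_{l+1}=J_l(u_l-z_l)+B(S_lz_l-f_l).$$

Let $\xi_{l,k}$ be the value of the staircase $S_lz_l-f_l$ on $I_k$, and put

$$\zeta_{l,k}\triangleq|\xi_{l,k}|+\sup_{I_k}|z_l-S_lz_l|.$$

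For $k<0$, the value held on $I_k$ was sampled no later than $kT$. For $k\ge0$, it was sampled no earlier than $kT/2$, except with probability at most $p^{k/2}$. Hence (16) gives, for every $m$,

$$\mathbb E[\zeta_{l,k}^q]\le n^{C_m}(1+|k|)^{-m}.\tag{17}$$

In particular, the expansion

$$u_i=z_i+\sum_{l<i}\sum_k\xi_{l,k}\,g_{i-l}^{l,k}$$

converges uniformly, almost surely. Applying $1-S_i$ and taking weighted norms gives

$$Y_n\le C\sum_{l\le n}\sum_k(1+|k|)^2\,\zeta_{l,k}\,\big(1+W_n^{l,k}\big).$$

Here $W_n^{l,k}$ is the copy of $W_n$ built from $g^{l,k}$. It depends only on links above $l$, so it is independent of $\zeta_{l,k}$.

Use Minkowski's inequality if $q\ge1$, and the subadditivity of $x\mapsto x^q$ if $q<1$. The lemma then follows from (15) and from (17) with $m$ large. ∎
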